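# Tailored vs. Omnibus Rank Tests: What an Assumption Is Worth

Claude

*Autonomous unpublished manuscript*

*Abstract.* How many observations can a correct assumption save? We answer this question, up to a logarithmic factor, for the comparison of two continuous distributions by ranks. One statistician knows both distributions and may use any rank test. Another knows nothing about them and always uses the same exact test, which computes Pearson's statistic for tables of consecutive ranks. If the first has nontrivial power with $n$ observations per group, then the second has power near one with a constant times $n^{5/4}(\log n)^{7/2}$. This holds for every pair of continuous distributions, with no condition on smoothness, shape or tails. No test can replace $5/4$ by a smaller exponent, and no rank test can do so even when the distributions are known to differ by a shift. If the first statistician may look beyond the ranks, no such bound exists.

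## 1. INTRODUCTION: A QUESTION ABOUT RANKS

### 1.1 How Much Is an Assumption Worth?

Small, Gastwirth, Krieger and Rosenbaum (2006) compared two attitudes toward assumptions. The first, due to Tukey (1986), takes validity from randomization and uses assumptions to select an efficient statistic. The second, represented by Hansen's (1982) generalized method of moments (GMM), asks the data to make the selection. They gave both methods the same $4\times2$ tables of pooled quartiles. One method combined the rows with scores chosen in advance, and the other formed a chi-square criterion. Sensible fixed scores did better until the samples were very large. Behind their case study lies a general question. When two valid procedures receive the same information, how much can an assumption add to efficiency?

Here the shared information is the whole vector of ranks, and the assumption is as strong as possible: it specifies both distributions, and it is correct. We show that such an assumption is worth at most a factor of $n^{1/4}$ in sample size, apart from logarithms, and that it is sometimes worth that much.

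The difficulty is that the most powerful rank test is known only through the multiple integral of Hoeffding (1951); see also Lehmann (1953). Classical theory simplifies this integral by fixing the alternative, or its direction, and letting the sample grow. Ranks then lose nothing, and efficient scores can be estimated (Hájek, 1962, 1974; Beran, 1974). These limits are not uniform in the alternative, and Janssen (2000) showed that any one test has appreciable local power in only a limited number of directions. Minimax theory gives uniform results, but compares worst cases over a smoothness class (Ingster, 1987, 2000; Kim, Balakrishnan and Wasserman, 2022). For estimating a center of symmetry, Compton and Valiant (2025) and Wang and Gao (2026) compare an adaptive method with an informed one at each distribution, under shape restrictions such as log-concavity.

The closest precedent, from which we borrow the form of the comparison, is Acharya et al. (2012). They studied discrete data and tests that are invariant under relabeling of the categories. They showed that about $n^{3/2}$ observations suffice to match an informed test using $n$, and that about $n^{7/6}$ can be necessary. Their tests depend on repeated values, which continuous data do not have. For rank tests we know of no earlier bound that covers all alternatives, and the upper and lower exponents obtained here agree.

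Section 1.2 gives an example, and Section 2 defines the two strategies. The results are stated in Section 3 and applied to confidence sets in Section 4. Proofs are in the Appendix.

### 1.2 An Example: Reading a Sequence of Signs

Small et al. (2006, Section 2.4) examined genetic damage in 16 people exposed to radiation and 7 controls. Subtract a hypothesized shift of 8.69 from the exposed responses, sort all 23 values, and write $+$ for exposed and $-$ for control. With bars at the quartiles, the result is

$$
{+}{+}{+}{+}{+}{+}\ \big|\ {-}{+}{+}{-}{-}{-}\ \big|\ {-}{+}{+}{+}{-}{-}\ \big|\ {+}{+}{+}{+}{+}.
$$

They report a $P$-value of 1.000 from increasing scores and 0.021 from the chi-square criterion. The scores were aimed at a trend, and the pattern is one of dispersion.

Longer sequences can hold many more kinds of pattern. There may be one unusual stretch, a faint periodicity whose phase drifts, or a slight tendency of neighbors to agree. Someone who knows the two distributions knows which pattern to seek. Our task is to keep pace with that person whatever the pattern is.

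## 2. TWO STRATEGIES FOR THE SAME RANKS

### 2.1 The Word

The controls $X_i$ and the treated responses $Y_j$ are independent samples from continuous distributions $F$ and $G$. Put $\sigma_i=1$ if the $i$th smallest pooled observation is a $Y$, and $\sigma_i=-1$ otherwise. Call $(\sigma_1,\sigma_2,\ldots)$ the *word*. A rank test is a test, possibly randomized, that depends only on the word.

We take the groups to be of equal size, with $n$ per group for the informed statistician and $N$ per group for the uninformed one. Unequal groups can be reduced to this case by discarding observations at random. If $F=G$, all words with equally many signs of each kind are equally likely. The same is true in a completely randomized experiment with untied responses and no treatment effect.

### 2.2 Tests Tailored to an Assumption

Let $d_n(F,G)$ be the total variation distance between the distribution of the word under $(F,G)$ and its null distribution, with $n$ per group. Equivalently,

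$$
d_n(F,G)=\max\{\text{power at }(F,G)-\text{size}\},
$$

where the maximum is over all rank tests. The maximizing test may depend on $F$ and $G$ in any way, and it need not be linear or feasible to compute. Because observations can be discarded, $d_n$ is nondecreasing in $n$.

### 2.3 An Omnibus Test

Skip the first $i\ge0$ letters of the word, and divide the next $rb$ letters into $r$ rows of $b$ consecutive letters. Counting the signs in each row gives an $r\times2$ table. With expected counts $b/2$, its Pearson statistic is

$$
Q_{i,b,r}=\frac1b\sum_{l=1}^{r}\bigl(\sigma_{i+(l-1)b+1}+\cdots+\sigma_{i+lb}\bigr)^2 .
$$

When four rows exhaust the word, this is the GMM criterion of Small et al., multiplied by $2N/(2N-1)$. Define

$$
W=\max_{i,b,r}\bigl(\sqrt{Q_{i,b,r}}-\sqrt r\bigr),
$$

where the maximum is over all tables that fit in the word. The omnibus test refers $W$ to its permutation distribution and rejects for large values. It is an exact rank test with no tuning constants. With running sums, $W$ takes $O(N^2\log N)$ operations to compute.

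The ingredients are familiar. Ingster (2000) combined chi-square statistics at several resolutions, Heller et al. (2016) combined them over partitions of the ranks, and Arias-Castro et al. (2018) studied rank scans. What is new is the guarantee.

## 3. THE COMPARISON

### 3.1 An Assumption Is Worth at Most a Fourth Root

THEOREM 1. *There is an absolute constant $C$ such that the following hold for every $N\ge3$.*

(i) *Under the null hypothesis, $\Pr(W\ge4\sqrt{\log N})\le1/N$.*

(ii) *Let $F$ and $G$ be any continuous distributions. If, for some integer $n\ge\log N$,*

$$
d_n(F,G)^2>C\,\frac{n^{5/4}(\log N)^{7/2}}{N},
$$

*then $\Pr_{F,G}(W\ge4\sqrt{\log N})\ge1-1/N$.*

COROLLARY 1. *For each $\tau>0$ there is a constant $C_\tau$ with the following property. Suppose some rank test with $n\ge2$ per group has power at $(F,G)$ exceeding its size by $\tau$. Then, whenever*

$$
N\ge C_\tau\, n^{5/4}(\log n)^{7/2},
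$$

*the exact $P$-value of $W$ is at most $1/N$ with probability at least $1-1/N$.*

The corollary follows by applying the theorem with $\max(n,\lceil\log N\rceil)$ in place of $n$.

The exponent has a simple origin. A rank determines the population quantile of an observation only to within about $n^{-1/2}$. Scores attached to ranks can therefore be aimed at no more than about $\sqrt n$ separate features of the alternative. Replacing the right scores by a chi-square statistic on $k$ degrees of freedom costs a factor of $\sqrt k$ in sample size, and $k=\sqrt n$ gives $n^{1/4}$.

That reasoning covers only linear statistics. Neighboring ranks have nearly the same error, so a nonlinear statistic can detect much finer structure. Counts of agreements between neighbors can detect structure finer than $1/n$ (Diakonikolas, Kane and Nikishkin, 2015). The substance of Theorem 1 is that no way of combining such evidence increases the exponent.

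The proof has two parts. First, if $W$ lacks power, then $G-F$ obeys a bound on its mean square increments at every scale and location. Second, this bound makes the entire distribution of a shorter word close to its null distribution. For the second part we regard two independent sets of order statistics as two random clocks. A martingale argument reduces the second moment of Hoeffding's integral to correlations between pairs of letters, provided these are controlled from every starting position of the clocks.

### 3.2 It Can Be Worth That Much

A group rank statistic is a sum $\sum w_i\sigma_i$ whose scores are constant on groups of consecutive ranks (Gastwirth, 1966). Such statistics already attain the exponent $5/4$.

THEOREM 2. *For each $\tau\in(0,1)$ there are $c_\tau>0$ and $n_\tau$ with the following property. Let $n\ge n_\tau$ and $N\le c_\tau n^{5/4}$. Let $\phi$ be any test with $N$ per group whose size is at most $\alpha$ for every continuous $F=G$. Then there is a continuous pair $(F,G)$ at which*

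(i) *$\phi$ has power at most $\alpha+\tau$, and*

(ii) *a group rank test with $n$ per group and size at most $\tau$ has power at least $1-\tau$.*

*If $\phi$ is a rank test, the pair can be chosen with $F$ strictly increasing on the line and $G(x)=F(x-1)$.*

### 3.3 Other Classes of Tailored Tests

Two simpler facts put the theorems in context. Call a test *monotone* if raising a $Y$ or lowering an $X$ never reduces its chance of rejecting. One-sided rank tests with nondecreasing scores are monotone. These include the tests behind all three R-estimates of Small et al.

PROPOSITION 1. *Suppose a monotone test with $n\ge2$ per group has size at most $\alpha$ for every continuous $F=G$, and power at least $\alpha+\tau$ at $(F,G)$. Then the conclusion of Corollary 1 holds for $N\ge C_\tau n(\log n)^2$.*

PROPOSITION 2. *Let $N$ be arbitrary, let $\tau>0$, and let $\phi$ have size at most $\alpha$ as in Theorem 2. There is a continuous pair $(F,G)$ at which $\phi$ has power at most $\alpha+\tau$, while for every $n$ a tailored permutation test gives $P$-value $1/\binom{2n}{n}$ with probability one.*

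TABLE 1
*Matching a tailored test that uses $n$ observations per group*

| The tailored test may be | Order of the sample size needed without the assumption |
|---|---|
| Any monotone test | At most $n(\log n)^2$ |
| Any rank test | Between $n^{5/4}$ and $n^{5/4}(\log n)^{7/2}$ |
| Any permutation test | Unbounded |

Each entry refers to the least favorable $(F,G)$. The same statistic $W$ gives both upper bounds.

## 4. CONFIDENCE SETS FOR A SHIFT

Suppose $G(x)=F(x-\Delta)$. Apply the omnibus test at level $\alpha\ge1/N$ to the $X_i$ and the $Y_j-\Delta_0$, and retain the values $\Delta_0$ that are not rejected. The resulting set has coverage at least $1-\alpha$ for every continuous $F$.

Now take any confidence set obtained by inverting level $\alpha$ rank tests with $n$ per group, where the tests may be chosen with knowledge of $F$. By Corollary 1, each false value that it excludes with probability at least $\alpha+\tau$ is excluded by the omnibus set with probability at least $1-1/N$, once $N\ge C_\tau n^{5/4}(\log n)^{7/2}$.

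The comparison covers the exact sets built from group ranks or from the chi-square criterion, with any number of rows. It does not cover the approximate GMM set that subtracts the minimum of the criterion over all shifts, since that set uses more than the word at $\Delta_0$. The omnibus set need not be an interval.

## 5. SUMMARY: THE WORTH OF AN ASSUMPTION

Among rank tests, assumptions have a role in efficiency that no adaptive method can remove. Even in the shift model, correctly chosen scores can save a factor of order $n^{1/4}$. That role is also limited. Complete knowledge of both distributions, used in the best possible way, saves no larger power of $n$ against one fixed test built from chi-square tables.

The exponent is exact, but a factor of $(\log n)^{7/2}$ separates the two bounds, and the constants in the proof are large. The results therefore do not recommend replacing well-chosen scores in small samples. They do show how such scores can be insured. An investigator who also rejects when $W\ge4\sqrt{\log N}$ adds at most $1/N$ to the size, loses no power, and gains the guarantee of Theorem 1 when the assumption behind the scores is wrong.

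## APPENDIX: PROOFS

### A.1 Notation and the Null Distribution

Write $L=\log N$. The letters $C$ and $c$ denote positive absolute constants whose values may change. Except in Theorem 1(i), we may assume that $N$ exceeds any fixed constant.

Let $H=(F+G)/2$. Applying $H$ to the data almost surely leaves the word unchanged. The distributions of $H(X)$ and $H(Y)$ average to the uniform, so they have densities $1-a$ and $1+a$ on $[0,1]$, where $|a|\le1$ and $\int a=0$. Set $a=0$ elsewhere and $A(t)=\int_0^t a$. Then $A$ vanishes outside $(0,1)$.

In the *Poisson model of rate $\nu$*, points fall on $[0,1]$ at rate $\nu$, and a point at $u$ independently receives a sign with mean $a(u)$. Let $P_{\nu,a}$ be the distribution of the resulting word. The numbers of plus and minus signs are independent Poisson variables with mean $\nu/2$. Given these numbers, the model is the two-sample model.

We use two standard tail bounds. By Bernstein's inequality, the count or the sum of signs in a region with expected count $v$ is within $\sqrt{2vx}+x$ of its mean, except with probability $2e^{-x}$. For independent nonnegative $Z_k$,

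$$
\Pr\Bigl\{\sum Z_k<\sum EZ_k-\Bigl(2x\sum EZ_k^2\Bigr)^{1/2}\Bigr\}\le e^{-x}. \tag{A.1}
$$

The latter is Chernoff's bound combined with $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

PROOF OF THEOREM 1(i). First let the signs be independent and fair. If $S$ is a sum of $b$ of them and $Z$ is an independent standard Normal variable, then for $0\le t<1/2$,

$$
Ee^{tS^2/b}=Ee^{\sqrt{2t/b}\,ZS}\le Ee^{tZ^2}=(1-2t)^{-1/2}.
$$

Chernoff's bound gives, for $w>0$,

$$
\Pr\bigl(\sqrt{Q_{i,b,r}}\ge\sqrt r+w\bigr)\le\exp\{-w\sqrt r-w^2/2+r\log(1+w/\sqrt r)\}\le e^{-w^2/2}.
$$

There are at most $(2N)^3$ tables, and $2N$ fair signs sum to zero with probability at least $1/(2\sqrt N)$. With $w=4\sqrt L$, the null probability is thus at most $16N^{-9/2}\le1/N$. $\square$

### A.2 What Lack of Power Implies

Call a word of any length *quiet* if $\sqrt{Q_{i,b,r}}-\sqrt r<4\sqrt L$ for all its tables. In a quiet word,

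$$
Q_{i,b,r}-r\le24L\sqrt r. \tag{A.2}
$$

LEMMA A.1. *Suppose the word with $N$ per group is quiet with probability greater than $1/N$. Then, for all $s$ and $t$,*

$$
\{A(t)-A(s)\}^2\le CL|t-s|/N. \tag{A.3}
$$

*Moreover, for $1/N\le h\le1$ and every interval $I$ of length $|I|\ge h$,*

$$
\int_I\int_0^h\{A(s+t)-A(s)\}^2\,dt\,ds\le CL^3h^{5/2}|I|^{1/2}/N. \tag{A.4}
$$

PROOF. Work in the Poisson model of rate $2N$. Both counts equal $N$ with probability at least $1/(8N)$, so the word is quiet with probability greater than $1/(8N^2)$. Hence every event of probability $1-O(N^{-5})$ contains an outcome whose word is quiet.

Fix an interval $J\subset[0,1]$, with count $n_J$ and sum of signs $S_J$. With probability $1-O(N^{-5})$,

$$
\Bigl|S_J-2N\int_Ja\Bigr|\le C\bigl(\sqrt{LN|J|}+L\bigr),\qquad n_J\le C(N|J|+L).
$$

In a quiet word $S_J^2\le25Ln_J$, by (A.2) with $r=1$. These inequalities give (A.3) when $|J|\ge L/N$. For shorter intervals, (A.3) follows from $|a|\le1$.

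Now fix $h$ and $I$, and write $\ell=|I|$. By (A.3), the pairs for which $(s,s+t)$ contains 0 or 1 contribute at most $CLh^3/N$ to (A.4). Let $h^2\Omega$ be the contribution of the pairs with $0\le s\le s+t\le1$. We must show that $\Omega\le CL^3\sqrt{h\ell}/N$.

Declare each point a *divider*, independently, with probability $q=1/(2Nh)\le1/2$. The dividers form a Poisson process of rate $1/h$. They are independent of the other signed points, whose rate is $\nu'=2N(1-q)\in[N,2N]$. A *cell* is an open interval between consecutive dividers whose left endpoint is in $I$. Put

$$
T=\sum_{\text{cells }J}(S_J^2-n_J).
$$

*An upper bound.* Let $\mathcal D$ denote all the signed points, $U_1<\cdots<U_M$, without the choice of dividers. Let $m$ of them lie in $I$. Then

$$
E(T\mid\mathcal D)=\sum_{b\ge1}q^2(1-q)^b\sum_{i:\,U_i\in I,\ i+b<M}\{(\sigma_{i+1}+\cdots+\sigma_{i+b})^2-b\}.
$$

Split the inner sum by the residue of $i$ modulo $b$. Each nonempty class contributes $b(Q_{i_0,b,r}-r)$ for some $i_0$ and some $r\le1+m/b$. Therefore, if the word is quiet and $m\le C(N\ell+L)$,

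$$
E(T\mid\mathcal D)\le24L\sum_{b\ge1}q^2(1-q)^bb^2\bigl(1+\sqrt{m/b}\bigr)\le CL\bigl(q^{-1}+\sqrt{m/q}\bigr)\le CL^{3/2}N\sqrt{h\ell}. \tag{A.5}
$$

The condition on $m$ holds with probability $1-O(N^{-5})$.

*A lower bound.* Let $V$ be the sum of $(\int_Ja)^2$ over cells of length at most $h$. Consecutive dividers at $s$ and $s+t$ occur with intensity $h^{-2}e^{-t/h}$, so $EV\ge\Omega/e$.

Let $V_k$ be the part of $V$ from cells starting in $[kh,(k+1)h)$. It depends only on the dividers in $[kh,(k+2)h)$, and $0\le V_k\le CLh/N$ by (A.3). The $V_k$ with even $k$ are independent, as are those with odd $k$. Apply (A.1) to the class with the larger total mean. With probability at least $1-N^{-7}$,

$$
V\ge c\Omega-CL^2h/N.
$$

Also, the expected number of cells longer than $8Lh$ is at most $h^{-1}e^{-8L}\le N^{-7}$.

Condition on dividers for which the bound on $V$ holds and no cell is that long. The $S_J$ are independent differences of Poisson variables, with means $\mu_J=\nu'\int_Ja$ and variances $v_J=\nu'|J|$. We have

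$$
v_J\le CLNh,\qquad\sum v_J\le CLN\ell,\qquad\mu_J^2\le CL^2Nh,\qquad\sum\mu_J^2\ge N^2V,
$$

where the third bound uses (A.3). Since $ES_J^4\le8(\mu_J^4+3v_J^2+v_J)$,

$$
\sum ES_J^4\le CL^2Nh\sum\mu_J^2+CL^2N^2h\ell.
$$

Apply (A.1) to $\sum S_J^2$, which has mean $\sum(\mu_J^2+v_J)$. Apply Bernstein's inequality to $\sum n_J$, which has mean $\sum v_J$. With $x=7L$, these give $T\ge\frac12\sum\mu_J^2-CL^3N\sqrt{h\ell}$ except with probability $3N^{-7}$. Thus, with unconditional probability $1-O(N^{-7})$,

$$
T\ge\theta:=cN^2\Omega-CL^3N\sqrt{h\ell}.
$$

If $\theta\le0$, we are done. Otherwise, by Markov's inequality, $\Pr(T<\theta\mid\mathcal D)\le N^{-2}$ and $M\le4N$ with probability $1-O(N^{-5})$. Since $T\ge-M$ always, on this event $E(T\mid\mathcal D)\ge\theta/2-1$. Some outcome satisfies both this inequality and (A.5), which proves the bound on $\Omega$. $\square$

### A.3 Removing the Finest Detail

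Assume (A.3) and (A.4), and put $\kappa=L^3/N$.

LEMMA A.2. *For each $h\in\{1,1/2,1/4,\ldots\}$ with $h\ge1/N$, there is a Lipschitz function $A_h$ vanishing outside $(0,1)$ such that $g_h=|A_h'|+|A-A_h|/h$ satisfies*

$$
g_h^2\le C\kappa/h,\qquad\int_Ig_h^2\le C\kappa(|I|/h)^{1/2}\quad\text{for every interval }I. \tag{A.6}
$$

PROOF. For $0<j<1/h$, let $m_j$ be the average of $A$ over $[jh,(j+1)h]$, and let $m_0=m_{1/h}=0$. Let $A_h$ interpolate the points $(jh,m_j)$ linearly. On $[jh,(j+1)h]$, both $|A-A_h|$ and $h|A_h'|$ are at most

$$
D(s)=|A(s)-m_j|+|A(s)-m_{j+1}|.
$$

By (A.3), $D^2\le C\kappa h$. This proves the first bound, and the second when $|I|\le h$. It also bounds the contribution of the first and last grid intervals. On the others, Jensen's inequality gives

$$
D(s)^2\le\frac Ch\int_{-2h}^{2h}\{A(s+t)-A(s)\}^2\,dt.
$$

Integrate over $I$, and apply (A.4) at scale $2h$ to $I$ enlarged by $2h$ on each side. $\square$

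The next lemma says that the word is stable under small changes in $A$, even when $a$ changes greatly.

LEMMA A.3. *Let $\nu$ be a positive integer. Let $\bar A$ be Lipschitz and vanish outside $(0,1)$, with derivative satisfying $|\bar a|\le1/2$. Then*

$$
\operatorname{TV}(P_{\nu,a},P_{\nu,\bar a})^2\le C\nu^3\int_0^1(A-\bar A)^2 .
$$

PROOF. Stretch $[0,1]$ to $[0,\nu]$, so that the rate is one, and put $R(t)=\nu(A-\bar A)(t/\nu)$. By averaging, there is a $z\in[1/3,2/3]$ with $\sum_kR(z+k)^2\le3\int R^2$. Cut $[0,\nu]$ at the points $z+k$. The pieces have lengths in $[1/3,1]$, their words are independent, and the whole word is their concatenation.

On a piece $[x,y]$ of length $\lambda$, a word $w$ of length $r$ has probability

$$
p(w)=e^{-\lambda}2^{-r}\int_{x<t_1<\cdots<t_r<y}\ \prod_{j=1}^r\{1+w_ja(t_j/\nu)\}\,dt.
$$

Define $\bar p(w)$ likewise from $\bar a$. Then $\bar p(w)\ge e^{-\lambda}12^{-r}/r!$, and $p=\bar p$ for the empty word.

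Replace $a$ by $\bar a$ one factor at a time. In the $i$th difference, integrate over $t_i$ first. This produces $R(t_{i+1})-R(t_{i-1})$, where $t_0=x$ and $t_{r+1}=y$. Each of the other factors is at most 2. Hence, with $s_0=x$ and $s_r=y$,

$$
|p(w)-\bar p(w)|\le e^{-\lambda}\int_{x<s_1<\cdots<s_{r-1}<y}\ \sum_{j=0}^r|R(s_j)|\,ds\le e^{-\lambda}\frac{r^2}{r!}\,\zeta,
$$

where $\zeta=|R(x)|+|R(y)|+\int_x^y|R|$. The chi-square divergence on the piece is therefore at most $\zeta^2\sum_r24^rr^4/r!=C\zeta^2$.

This also bounds the Kullback–Leibler divergence, which adds over pieces. Since $R(0)=R(\nu)=0$, the sum of $\zeta^2$ over pieces is at most $C\int R^2$. Pinsker's inequality completes the proof. $\square$

### A.4 Two Random Clocks

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. The following estimate is the center of the proof.

LEMMA A.4. *Let $M\ge3$, and let $f$ vanish outside $[0,M]$. Consider scales $\rho\in\{\rho_1,2\rho_1,4\rho_1,\ldots,M\}$, where $M^{-1/6}/5\le\rho_1\le2$. Suppose that $f^2\le\eta/\rho_1$, and that at each scale*

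$$
f=f_\rho+B_\rho',
$$

*where $B_\rho$ is Lipschitz with compact support and $B_{\rho_1}=0$. Suppose also that $e_\rho=|f_\rho|+|B_\rho|/\rho$ satisfies*

$$
\int_Ie_\rho^2\le\eta(|I|/\rho)^{1/2}\quad\text{for every interval }I. \tag{A.7}
$$

*Put $c_{il}(x)=E\{f(x+\Gamma_i)f(x+\Gamma_l)\}$. Then*

$$
\sup_{x\ge0}\ \sum_{i,l\ge1}c_{il}(x)^2\le C\eta^2M^{1/2}\log M.
$$

PROOF. Let $\gamma_k$ be the density of $\Gamma_k$, and put $\psi_k(t)=k^{-1/2}\exp\{-|t-k|/(2\sqrt k)\}$, so that $\int\psi_k=4$. We have

$$
\gamma_k\le C\psi_k\quad(k\ge1),\qquad|\gamma_k^{(j)}|\le Ck^{-j/2}\psi_k\quad(k\ge4,\ j=1,2). \tag{A.8}
$$

For $k\le3$ this is immediate. For $k\ge4$ and $j\le2$, use the inversion formula

$$
\gamma_k^{(j)}(t)=\frac1{2\pi}\int(-z)^je^{-zt}(1-z)^{-k}\,dy,\qquad z=\vartheta+\mathrm iy,
$$

where $\vartheta=\pm1/(2\sqrt k)$ has the sign of $t-k$. The integrand has modulus at most $Ce^{-\vartheta(t-k)}|z|^j(1+y^2/2)^{-k/2}$. Substituting $y=u/\sqrt k$ and using $\{1+u^2/(2k)\}^{-k/2}\le(1+u^2/8)^{-2}$ gives (A.8).

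Covering the line by intervals of length $w$ in (A.7) shows that

$$
\int e_\rho^2(t_0+t)\,e^{-|t|/w}\,dt\le C\eta(w/\rho)^{1/2}
$$

for every $t_0$. Also, $\sum_{K\le k<2K}\psi_k(t)\le Ce^{-|t|/(CK)}$. Therefore, uniformly in $t_0$,

$$
\int e_\rho^2(t_0+t)\psi_k(t)\,dt\le C\eta\rho^{-1/2}k^{-1/4}, \tag{A.9}
$$

$$
\sum_{K\le k<2K}\int e_\rho^2(t_0+t)\psi_k(t)\,dt\le C\eta(K/\rho)^{1/2}. \tag{A.10}
$$

Fix $x\ge0$. By symmetry it suffices to sum over $l=i+k$ with $k\ge0$. Below, $J$ and $K$ range over powers of two between 1 and $3M$.

*Large indices.* If $l>3M$, then $\Pr(\Gamma_l\le M)\le e^M2^{-l}\le2^{-l/2}$, so $|c_{il}|\le(\eta/\rho_1)2^{-l/2}$. These terms contribute at most $C\eta^2M^{1/3}$.

*Gaps $k\le3$.* Here we use $c_{il}^2\le Ef^2(x+\Gamma_i)\,Ef^2(x+\Gamma_l)$ and $|f|=e_{\rho_1}$. Bound the second factor by (A.9), and sum the first over $J\le i<2J$ by (A.10). The result is at most $C\eta^2J^{1/4}/\rho_1$. Summing over $J$ gives at most $C\eta^2M^{5/12}$.

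*Gaps $k\ge4$.* Consider the block $J\le i<2J$, $K\le k<2K$, with $K\ge4$. For $K\ge4$ let $\rho(K)$ be the scale in $[\sqrt K,2\sqrt K)$, and let $\rho(1)=\rho(2)=\rho_1$. Put $\rho=\rho(\min(J,K))$ and $\rho'=\rho(K)$. In

$$
c_{i,i+k}=\iint f(x+s)f(x+t)\,\gamma_i(s)\gamma_k(t-s)\,ds\,dt,
$$

decompose the first $f$ at scale $\rho$ and the second at scale $\rho'$. Integrate by parts wherever $B_\rho'$ or $B_{\rho'}'$ appears. By (A.8), a derivative of the kernel in $s$ supplies a factor $C/\rho$, and a derivative in $t$ supplies a factor $C/\rho'$. When $J<4$, no derivative in $s$ is taken, because $B_{\rho_1}=0$. Thus

$$
|c_{i,i+k}|\le C\iint e_\rho(x+s)e_{\rho'}(x+t)\,\psi_i(s)\psi_k(t-s)\,ds\,dt.
$$

By the Cauchy–Schwarz inequality,

$$
c_{i,i+k}^2\le C\Bigl\{\int e_\rho^2(x+s)\psi_i(s)\,ds\Bigr\}\Bigl\{\int\psi_i(s)\int e_{\rho'}^2(x+s+t)\psi_k(t)\,dt\,ds\Bigr\}.
$$

Sum over $k$ and then over $i$, using (A.10) each time. The block contributes at most

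$$
C\eta^2\Bigl(\frac{JK}{\rho\rho'}\Bigr)^{1/2}\le C\eta^2\times
\begin{cases}
J^{1/2},&4\le K\le J,\\
(JK)^{1/4},&4\le J<K,\\
K^{1/4}M^{1/12},&J<4\le K.
\end{cases}
$$

The sum over $J$ and $K$ is at most $C\eta^2M^{1/2}\log M$. $\square$

The next lemma is a form of the martingale John–Nirenberg inequality (Garsia, 1973). The idea of obtaining an exponential moment from a bound that is uniform in the starting point goes back to Khas'minskii (1959).

LEMMA A.5. *Let $S_0=0,S_1,\ldots,S_p$ be adapted to $(\mathcal F_j)$. Suppose that $|S_j-S_{j-1}|\le\delta$ and $E\{(S_p-S_j)^2\mid\mathcal F_j\}\le\delta^2$ for all $j$, where $0<\delta\le1/20$. Then $E(e^{2|S_p|}-1)\le C\delta$.*

PROOF. The martingale $Z_j=E(S_p\mid\mathcal F_j)$ is within $\delta$ of $S_j$. Hence $|Z_0|\le\delta$ and its steps are at most $3\delta$. Also $\operatorname{var}(Z_p\mid\mathcal F_j)\le\delta^2$. By the maximal inequality, after any stopping time the conditional probability that $Z$ ever moves by $2\delta$ is at most $1/4$. When it first does so, it has moved by less than $5\delta$. Iterating gives $\Pr\{|S_p|\ge(5r+1)\delta\}\le4^{-r}$ for $r\ge1$, and the claim follows. $\square$

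### A.5 Proof of Theorem 1(ii)

Suppose the word with $N$ per group is quiet with probability greater than $1/N$, so that Lemmas A.1 and A.2 apply. Fix $n\ge L$, and put

$$
\nu=8n,\qquad\delta=\kappa\nu^{5/4}L^{1/2}.
$$

We must show that $d_n^2\le C\delta$. Since $d_n\le1$, we may assume that $\delta$ is smaller than any fixed constant. In particular, $\nu\le N$.

*Smoothing.* Let $h_1$ be the power of two in $(\nu^{-7/6}/2,\nu^{-7/6}]$. Because $\delta$ is small, $h_1\ge1/N$. Put $\bar a=A_{h_1}'$. By (A.6), $\bar a^2\le C\kappa\nu^{7/6}\le C\delta\le1/4$. Lemma A.3 and (A.6) give

$$
\operatorname{TV}(P_{\nu,a},P_{\nu,\bar a})^2\le C\nu^3\kappa h_1^{3/2}\le C\delta. \tag{A.11}
$$

*The likelihood ratio.* The length $M$ of the word has the same distribution under $P_{\nu,\bar a}$ and $P_{\nu,0}$. It lies in $[\nu/2,2\nu]$ except with probability $2e^{-n}\le2/N$. Condition on such an $M$, and put $f(t)=\bar a(t/M)$.

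The likelihood ratio of the word is $\Lambda(\sigma)=E\prod_i\{1+\sigma_if(U_i)\}$, where $U_1<\cdots<U_M$ are uniform order statistics on $[0,M]$. Under $P_{\nu,0}$ the signs are independent and fair. With an independent copy $U'$, therefore,

$$
E_0\Lambda^2=E\prod_{i=1}^M\{1+f(U_i)f(U_i')\}\le\tfrac12Ee^{2|S|}+\tfrac12Ee^{2|S^*|}. \tag{A.12}
$$

Here $S$ is the sum of $f(U_i)f(U_i')$ over $i\le p=\lceil M/2\rceil$, and $S^*$ is the sum over the remaining $i$.

The density of $(U_1,\ldots,U_p)$ relative to that of $(\Gamma_1,\ldots,\Gamma_p)$ is, for $u_p<M$,

$$
\frac{\Pr\{\text{Poisson}(M-u_p)=M-p\}}{\Pr\{\text{Poisson}(M)=M\}}\le\frac{e\sqrt M}{\sqrt{2\pi(M-p)}}\le2.
$$

Hence $E(e^{2|S|}-1)\le4E(e^{2|S_p|}-1)$, where $S_j=\sum_{i\le j}f(\Gamma_i)f(\Gamma_i')$ is formed from two independent Poisson processes.

*Applying the two lemmas.* For $\rho=Mh$, with $h$ a power of two in $[h_1,1]$, put

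$$
f_\rho(t)=A_h'(t/M),\qquad B_\rho(t)=M(A_{h_1}-A_h)(t/M).
$$

Then $e_\rho(t)\le g_h(t/M)+(h_1/h)g_{h_1}(t/M)$. By (A.6), the hypotheses of Lemma A.4 hold with $\rho_1=Mh_1$ and $\eta=C\kappa M$.

Let $\mathcal F_j$ record the first $j$ points of both processes, with $\Gamma_0=\Gamma_0'=0$. Given $\mathcal F_j$, the processes restart independently. By the Cauchy–Schwarz inequality and Lemma A.4,

$$
E\{(S_p-S_j)^2\mid\mathcal F_j\}=\sum_{i,l=1}^{p-j}c_{il}(\Gamma_j)\,c_{il}(\Gamma_j')\le C\kappa^2M^{5/2}\log M\le C\delta^2 .
$$

The steps of $S_j$ are at most $\sup f^2\le C\delta$. Lemma A.5 now gives $E(e^{2|S|}-1)\le C\delta$. The reflected function $f(M-t)$ satisfies the same hypotheses, so the same bound holds for $S^*$. By (A.12), $E_0\Lambda^2-1\le C\delta$, and so

$$
\operatorname{TV}(P_{\nu,\bar a},P_{\nu,0})\le C\sqrt\delta+2/N. \tag{A.13}
$$

*Fixed sample sizes.* Under both $P_{\nu,a}$ and $P_{\nu,0}$, the word has at least $n$ signs of each kind with the same probability, which exceeds $1/2$. On that event, retain $n$ of each kind at random. This yields the word with $n$ per group, under $(F,G)$ and under the null hypothesis respectively. Thus $d_n\le2\operatorname{TV}(P_{\nu,a},P_{\nu,0})$. Together with (A.11) and (A.13), this gives $d_n^2\le C\delta$. $\square$

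### A.6 Proofs of Theorem 2 and the Propositions

PROOF OF THEOREM 2. We use the random sign construction of Ingster (1987). Divide $(0,1]$ into $2k$ equal intervals, closed on the right. For $\xi\in\{-1,1\}^k$, let $s_\xi$ equal $\xi_j$ on interval $2j-1$ and $-\xi_j$ on interval $2j$. Let $F$ and $G$ have densities $1-a$ and $1+a$, with $a=\varepsilon s_\xi$.

Average the likelihood ratio of the $2N$ observations, relative to the uniform, over all $\xi$. Its null second moment is

$$
E\Bigl(1+\frac{\varepsilon^2}k\sum_j\xi_j\xi_j'\Bigr)^{2N}\le\exp(2N^2\varepsilon^4/k),
$$

where $\xi$ and $\xi'$ are independent and uniform. So there is a $\xi$ at which

$$
\text{power of }\phi\le\alpha+\{\exp(2N^2\varepsilon^4/k)-1\}^{1/2}. \tag{A.14}
$$

Take $\varepsilon=D/\sqrt n$ and $k=\lfloor\beta\sqrt n\rfloor$, with $D>1$ and $\beta>0$ to be chosen. Fix $\xi$ as in (A.14), and write $s=s_\xi$. With $n$ per group and pooled order statistics $U_i$, define

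$$
T=\sum_{i=1}^{2n}\sigma_i\,s\Bigl(\frac i{2n}\Bigr),\qquad T^*=\sum_{i=1}^{2n}\sigma_i\,s(U_i).
$$

The statistic $T$ is a group rank statistic. Reject when $T\ge D\sqrt n$. Under the uniform null, the word is independent of the $U_i$, and $E(\sum w_i\sigma_i)^2\le2\sum w_i^2$ for fixed $w_i$. The size is therefore at most $4/D^2$.

If $s(U_i)\ne s(i/2n)$, then $U_i$ and $i/2n$ are separated by one of the interior endpoints $x$. For each such $x$, the number of these $i$ is $|\#\{i:U_i\le x\}-\lfloor2nx\rfloor|$, which has null mean at most $2\sqrt n$. Hence $E_0(T-T^*)^2\le32k\sqrt n\le32\beta n$.

The likelihood ratio of the $2n$ observations has null second moment $(1+\varepsilon^2)^{2n}\le e^{2D^2}$. By the Cauchy–Schwarz inequality, under $(F,G)$,

$$
\Pr(|T-T^*|>\sqrt n)\le e^{D^2}\sqrt{32\beta}.
$$

Under $(F,G)$, the statistic $T^*=\sum s(Y_j)-\sum s(X_i)$ has mean $2D\sqrt n$ and variance at most $2n$. The probability of not rejecting is thus at most $2/(D-1)^2+e^{D^2}\sqrt{32\beta}$.

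Choose $D$ large and then $\beta$ small, so that both error probabilities are at most $\tau/2$. For large $n$ we have $2N^2\varepsilon^4/k\le4D^4N^2/(\beta n^{5/2})$. Choose $c_\tau\le1$ so that (A.14) is at most $\alpha+\tau/2$. This proves (i) and (ii).

To obtain a shift, subtract $2\varepsilon$ from $a$ on $(0,1/k]$ and add $2\varepsilon$ on $(1-1/k,1]$. The Kullback–Leibler divergence between the old and new models is $O(\varepsilon^2/k)=O(n^{-3/2})$ per observation. Both powers therefore change by $o(1)$.

Now $A(u)\le-\varepsilon\min(u,1-u,1/k)$, so $G<F$ on $(0,1)$. The map $\Theta=G^{-1}\circ F$ is an increasing homeomorphism of $(0,1)$ with $\Theta(u)>u$, and $\Theta(X)$ has distribution $G$. The forward and backward iterates of $1/2$ tend to 1 and 0. Let $\Psi$ map $[1/2,\Theta(1/2)]$ linearly onto $[0,1]$, and extend it by $\Psi\{\Theta(u)\}=\Psi(u)+1$. Then $\Psi$ is an increasing homeomorphism onto the line, and $\Psi(Y)$ has the distribution of $\Psi(X)+1$. Applying $\Psi$ to the data changes no rank test. $\square$

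PROOF OF PROPOSITION 1. Composing the test with the quantile function $H^{-1}$, we may assume the densities are $1-a$ and $1+a$. Suppose the word with $N$ per group is quiet with probability greater than $1/N$. Put $\kappa_0=CL/N$, which is at most $1/2$ for large $N$. By (A.3) and $|a|\le1$,

$$
A(u)\ge A^*(u):=-\min(v,\sqrt{\kappa_0v}),\qquad v=\min(u,1-u).
$$

The derivative $a^*$ of $A^*$ satisfies $|a^*|\le1$ and $\int a^{*2}\le CL^2/N$. Replacing $a$ by $a^*$ makes $X$ stochastically smaller and $Y$ stochastically larger, so it cannot reduce the power of a monotone test. The likelihood ratio for $a^*$ has null second moment $(1+\int a^{*2})^{2n}$. Hence $\tau^2\le\exp(CnL^2/N)-1$, which is false for $N\ge C_\tau n(\log n)^2$. $\square$

PROOF OF PROPOSITION 2. Use (A.14) with $\varepsilon=1$ and $k$ so large that its right side is at most $\alpha+\tau$. With probability one, $s(Y_j)=1$ and $s(X_i)=-1$ for all $i$ and $j$. The observed assignment is then the only one of the $\binom{2n}n$ assignments that maximizes $T^*$. $\square$
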